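# A SHORT EXACT FORMULA MAKES DEMPSTER'S RULE FEASIBLE IN EVERY LOGIC OF FINITE RADON NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kreinovich, Bernat, Borrett, Mariscal and Villa showed that an inference engine and Monte-Carlo sampling make the combination rules of Smets and Yager feasible, while Dempster's rule stays infeasible in general. We determine the logics in which Dempster's rule is feasible. Here a logic is any intersection-closed family of subsets of a frame, and an algorithm sees the statements only through an engine that decides implication.

The main tool is an exact formula. Suppose that $n$ statements have $N$ maximal consistent subsets, and that their minimal inconsistent subsets have size at most $h$. Then Dempster's normalizing constant is an integer combination of at most $N^h$ products, and this combination can be found in time $(nN)^{O(h)}$.

Together with a theorem of Yolov, the formula gives a dichotomy. In a fixed logic of finite Radon number, plausibilities can be computed *exactly* in deterministic polynomial time, and beliefs can be estimated in probabilistic polynomial time, however strong the conflict. In every other logic, neither can be estimated in polynomial time with any precision $\epsilon<1/2$, unless $RP=NP$. Beliefs can be computed or estimated in deterministic polynomial time if and only if the logic has finite breadth.

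**Keywords:** Dempster's rule, inference engine, Möbius inversion, Radon number, Monte-Carlo methods, dichotomy.

## 1. STATEMENT OF THE PROBLEM

**Dempster's rule in brief.** A piece of knowledge assigns masses, with sum 1, to finitely many statements (Shafer, 1976). Pick one statement from each piece, independently and according to the masses. Let $Z$ be the probability that the chosen statements are consistent. Dempster's rule conditions on this event. The *belief* in a query is the conditional probability that the chosen statements imply it. Its *plausibility* is the conditional probability that they are consistent with it.

**Conflict is the obstacle.** Computing Dempster's rule is #P-hard even when the frame is listed explicitly (Orponen, 1990). Kreinovich et al. (1994) asked what becomes feasible when an inference engine is available. They proved that deterministic algorithms still need exponential time. For the rules of Smets and Yager, which do not divide by $Z$, they gave a linear-time Monte-Carlo algorithm. For Dempster's rule they showed that sampling fails too, unless $RP=NP$.

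Their negative theorems concern algorithms that must cope with every engine. A user, however, works in one logic: of intervals, of linear inequalities, of integer constraints, of propositional formulas. So *in which logics is Dempster's rule feasible, and where are Monte-Carlo methods really needed?*

**What is known about approximation.** Direct sampling works when $Z$ is not too small (Wilson, 1991). Markov chains have been proposed for strong conflict (Moral and Wilson, 1994). On an explicit frame, $Z$ is the probability of a union of product events, so the method of Karp, Luby and Madras (1989) estimates it.

**What is known about exact computation.** Fast algorithms exist for evidence of special forms (Barnett, 1981; Shafer and Logan, 1987) and for networks of small frames (Shenoy and Shafer, 1986). The general Möbius methods run over all subsets of the frame (Kennes and Smets, 1990), or over all intersections of focal sets (Chaveroche et al., 2021). Both families can be exponentially large.

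If there are few maximal consistent sets and few minimal inconsistent sets, the decision trees of Ehrenfeucht and Haussler (1989) give a formula for $Z$ of quasi-polynomial size. The general inclusion-exclusion formulas of Goaoc et al. (2015) are also quasi-polynomial. For convex sets in $\mathbb R^d$, short formulas can be obtained from the Euler characteristic, but an arbitrary logic has no such geometry.

**What this paper does.** Section 2 gives an exact formula for $Z$. When the minimal inconsistent sets have bounded size, its length is polynomial in the number of maximal consistent sets. Section 3 classifies all logics with respect to plausibilities, and Section 4 does the same for beliefs. Section 5 gives a local version of the algorithm. The proofs are collected in Section 6.

## 2. SHORT CONFLICTS AND FEW SCENARIOS MAKE EXACT COMPUTATION FEASIBLE

**Logic: definition.** A *logic* is a family $\mathcal L$ of subsets of a nonempty frame $\Theta$ that contains $\emptyset$ and $\Theta$ and is closed under finite intersections. The frame may be infinite. Members of $\mathcal L$ are called *statements*. Conjunction means intersection, implication means inclusion, and a statement is *consistent* if it is nonempty.

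**Knowledge base: definition.** A *knowledge base* consists of:

- statements $E_1,\dots,E_n\in\mathcal L$, with $n\ge2$ and repetitions allowed;
- a partition of $[n]=\{1,\dots,n\}$ into *pieces* $P_1,\dots,P_k$;
- rational masses $m(a)\ge0$, $a\in[n]$, with sum 1 on each piece.

For $S\subseteq[n]$ put
$$E(S)=\bigcap_{a\in S}E_a,\qquad m_i(S)=\sum_{a\in S\cap P_i}m(a),$$
where $E(\emptyset)=\Theta$. We call $S$ consistent if $E(S)$ is consistent. We write $\varphi(S)=1$ in this case and $\varphi(S)=0$ otherwise.

A *selection* $\sigma\subseteq[n]$ contains exactly one element of each piece. Its probability is $w(\sigma)=\prod_{a\in\sigma}m(a)$. Thus $Z=\sum_\sigma w(\sigma)\varphi(\sigma)$. If $Z>0$, then for a query $Q\in\mathcal L$,
$$bel(Q)=\frac{P(\emptyset\ne E(\sigma)\subseteq Q)}{Z},\qquad pl(Q)=\frac{P(E(\sigma)\cap Q\neq\emptyset)}{Z}.$$

*Comment.* The numerator of $pl(Q)$ is the value of $Z$ after we add a piece with mass 1 on $Q$. So an algorithm for $Z$ also computes plausibilities. Beliefs are a separate problem, because $\mathcal L$ need not contain the negation of $Q$.

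**Algorithms: definition.** An *algorithm for $\mathcal L$* receives the partition and the masses, written in binary. It learns about the statements only by calling an inference engine. A call asks whether a conjunction of some of $E_1,\dots,E_n,Q$ is consistent, or whether it implies another such conjunction. The engine answers correctly, and a call costs one step. The algorithm must be correct for every choice of statements from $\mathcal L$.

An algorithm has *precision* $\epsilon$ if its output is within $\epsilon$ of the true value. A probabilistic algorithm, which may use fair random bits, has precision $\epsilon$ and *reliability* $1-p_0$ if this happens with probability at least $1-p_0$. The polynomial in "polynomial time" may depend on $\mathcal L$.

*Comment.* This is the oracle setting of Kreinovich et al. (1994), restricted to correct engines for one logic. Our positive results apply to every concrete syntax that has such an engine. The negative results of Sections 3 and 4 concern algorithms that get no further help from the syntax.

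**Conflicts and scenarios.** A *conflict* is a minimal inconsistent subset of $[n]$. A *scenario* is a maximal consistent subset of $[n]$. Brackets around a condition denote its indicator.

**THEOREM 1.** *Suppose that every conflict has at most $h$ elements, $h\ge1$, and that there are $N$ scenarios. Let $\mathcal G$ be the family of all intersections of $h$ scenarios, repetitions allowed, so that $|\mathcal G|\le N^h$. Define integers $c_G$, starting from the largest sets, by*
$$c_G=1-\sum_{G'\in\mathcal G,\ G'\supsetneq G}c_{G'}.\tag{1}$$
*Then for every $S\subseteq[n]$,*
$$\varphi(S)=\sum_{G\in\mathcal G}c_G\,[S\subseteq G],\tag{2}$$
*and consequently*
$$Z=\sum_{G\in\mathcal G}c_G\prod_{i=1}^k m_i(G).\tag{3}$$

*Comment.* Ordinary inclusion-exclusion over the scenarios has $2^N-1$ terms. The theorem says that everything beyond the $h$-fold intersections cancels. For $h=2$ this cancellation can also be deduced from the contractibility of star clusters (Barmak, 2013), and it is related to the complementation theorem of Crapo (1966). We know of no earlier statement of Theorem 1 or of the resulting algorithm.

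**Description of the algorithm.** The bound $h$ is given.

1) Ask the engine about the consistency of every set of at most $h$ statements. These calls can be made in parallel. They reveal all the conflicts, so no further calls are needed.

2) Build a list of scenarios, starting from the empty list. A *candidate* is either a consistent set of size at most $h$, or a set of the form
$$\{a:\ a\in F_j\text{ for at least }h\text{ indices }j\},$$
where $F_0,\dots,F_h$ are listed scenarios, repetitions allowed. While some candidate is contained in no listed scenario, extend it greedily to a scenario and add that scenario to the list.

3) Form $\mathcal G$, compute the coefficients by (1), and evaluate (3).

Step 2 is a standard method for hypergraphs of bounded rank (see Eiter and Gottlob, 1995).

**THEOREM 2.**

*(a) This algorithm makes at most $(n+1)^h$ calls and finds $\mathcal G$ and all $c_G$ in time $(nN)^{O(h)}$. It computes $Z$ exactly in time $(nN)^{O(h)}\ell^{O(1)}$, where $\ell$ is the length of the input.*

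*(b) Under the Exponential Time Hypothesis, no algorithm computes $Z$ exactly in time $g(h)\,\ell^{o(h)}$ for a computable function $g$. This holds even if the frame and the statements are listed in the input, so that $N\le\ell$.*

*Comments.* 1. Distinct scenarios have disjoint conjunctions, so $N\le|\Theta|$. Hence on explicit frames Dempster's plausibilities are exactly computable in polynomial time whenever the conflicts, including those with the query, have bounded size.

2. Only the evaluation of (3) depends on the masses. The same formula serves when experts revise their masses.

3. Let each vertex of a graph be a statement of mass $1/2$, with the other half on $\Theta$, and let the edges be the conflicts. Then $Z$ is the proportion of vertex sets that are independent. So the independent sets of any graph can be counted in time polynomial in its size and in the number of its *maximal* independent sets.

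## 3. PLAUSIBILITIES: EXACT FOR FINITE RADON NUMBER, HARD TO APPROXIMATE OTHERWISE

**Definition.** Two sets of points of $\Theta$ are *separated* if they lie in two disjoint statements. The *Radon number* of $\mathcal L$ is the least $r$ such that any $r$ distinct points can be split into two parts that are not separated. If there is no such $r$, the Radon number is infinite.

*Examples.* Convex sets in $\mathbb R^d$ have Radon number $d+2$, by Radon's theorem. Their intersections with $\mathbb Z^d$ have Radon number at most $d(2^d-1)+3$ (Onn, 1991). Conjunctions of literals in infinitely many propositional variables have infinite Radon number.

**THEOREM 3.** *Let $\mathcal L$ be a logic.*

*(a) If its Radon number $r$ is finite, then a deterministic algorithm for $\mathcal L$ computes $Z$, and $pl(Q)$ when $Z>0$, exactly in time $n^{2^{O(r)}}\ell^{O(1)}$.*

*(b) If its Radon number is infinite and $RP\ne NP$, then for no $\epsilon<1/2$ and $p_0<1/2$ does a polynomial-time algorithm for $\mathcal L$ compute plausibilities with precision $\epsilon$ and reliability $1-p_0$. The same is true for beliefs. Both claims hold even if every piece gives mass $1/2$ to one statement and mass $1/2$ to $\Theta$.*

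*Comments.* 1. One might expect logics in which plausibilities are hard to compute but easy to estimate. If $RP\ne NP$, **there are no such logics**: wherever sampling works in polynomial time, so does an exact algorithm.

2. Part (a) needs no lower bound on $Z$ and no network structure. The exponent grows quickly with $r$, so for a particular knowledge base Theorem 2 is the better guide to the running time.

3. The polynomial bound on $N$ used in (a) comes from a theorem of Yolov (2016). Such a bound alone does not give exact computation, as Orponen's theorem shows. That step requires Theorem 1.

## 4. BELIEFS: WHERE MONTE-CARLO METHODS ARE NEEDED

**Definition.** The *breadth* of $\mathcal L$ is the least $b$ such that every finite conjunction of statements equals the conjunction of at most $b$ of them. If there is no such $b$, the breadth is infinite.

**THEOREM 4.** *Let $\mathcal L$ be a logic.*

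*(a) If its breadth is finite, then its Radon number is finite, and a deterministic polynomial-time algorithm computes beliefs exactly.*

*(b) If its Radon number is finite, then a probabilistic algorithm computes beliefs with precision $\epsilon$ and reliability $1-p_0$ in time polynomial in $\ell$, $1/\epsilon$ and $\log(1/p_0)$.*

*(c) If its breadth is infinite, then every deterministic algorithm that computes beliefs with precision $\epsilon<1/2$ needs, for every odd $k\ge3$, at least $\big((1-2\epsilon)2^{k/2}-k\big)/2$ calls on some conflict-free knowledge base of $k$ two-statement pieces.*

Theorems 3 and 4 place every logic in one of three classes. In the table, the dimension $d$ is fixed, and the last row assumes $RP\ne NP$.

| Logic | Examples | Plausibilities | Beliefs |
|---|---|---|---|
| Finite breadth | Boxes or affine subspaces in $\mathbb R^d$ | Exact | Exact |
| Infinite breadth, finite Radon number | Convex sets in $\mathbb R^d$ or $\mathbb Z^d$, $d\ge2$ | Exact | Monte-Carlo only |
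| Infinite Radon number | Conjunctions of literals | Infeasible | Infeasible |

*Comments.* 1. For Dempster's rule, the thesis of Kreinovich et al. that Monte-Carlo methods turn an infeasible problem into a feasible one is thus true for beliefs in the middle class, and only there.

2. Even in that class, many beliefs can be computed exactly. Suppose that the complement of $Q$ is given as a union of $s$ statements, with $s$ fixed. An example is a box in the logic of convex sets. Number these statements $n+1,\dots,n+s$. Then $Z\cdot bel(Q)$ is the expectation of
$$\varphi(\sigma)\prod_{j=1}^s\big(1-\varphi(\sigma\cup\{n+j\})\big).$$
Substitute (2) for the enlarged list, and multiply out using
$$[\sigma\subseteq G]\,[\sigma\subseteq G']=[\sigma\subseteq G\cap G'].\tag{4}$$
This leaves polynomially many terms, each with an expectation of the product form in (3).

## 5. LOCAL COMPUTATION OF CONFLICT

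**Why localize?** A large knowledge base may have exponentially many scenarios simply because it deals with many topics. Theorem 1 remains useful if few scenarios can be distinguished within each topic.

**Definition.** A *conflict tree* is a tree whose nodes $t$ carry sets $X_t\subseteq[n]$ such that:

- every $X_t$ is a union of pieces;
- every piece and every conflict lies in some $X_t$;
- the nodes containing a given piece form a connected subtree.

Let $\tau$ be the maximum, over the nodes $t$, of the number of distinct sets $F\cap X_t$, where $F$ runs over the scenarios.

**THEOREM 5.** *Given a conflict tree and a bound $h\ge1$ on the size of conflicts, one can compute $Z$ exactly in time $(n\tau)^{O(h)}\ell^{O(1)}$, where $\ell$ includes the size of the tree.*

*Comment.* The order of propagation is that of Shenoy and Shafer (1986). The gain is in the messages, which have at most $\tau^h$ terms however large the sets $X_t$ are.

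## 6. PROOFS

We begin with the cancellation lemma. Let $T,U\subseteq[n]$ be disjoint. We think of $T$ as accepted and of $U$ as undecided. For $G\subseteq U$ put
$$c_{T,U}(G)=\sum_{G\subseteq H\subseteq U}(-1)^{|H\setminus G|}\varphi(T\cup H).\tag{5}$$
Möbius inversion gives
$$\varphi(T\cup S)=\sum_{G\subseteq U}c_{T,U}(G)\,[S\subseteq G]\qquad(S\subseteq U).\tag{6}$$
The functions $S\mapsto[S\subseteq G]$, $G\subseteq U$, form a basis, so this expansion is unique.

Say that $(T,U)$ has *order at most $j$* if, whenever $S\subseteq U$ and $T\cup S$ is inconsistent, there is $S'\subseteq S$ with $|S'|\le j$ and $T\cup S'$ inconsistent. If all conflicts have size at most $h$, then every pair has order at most $h$.

**Lemma 1.** *If $(T,U)$ has order at most $j$ and $c_{T,U}(G)\ne0$, then $G=U\cap F_1\cap\dots\cap F_j$ for some scenarios $F_1,\dots,F_j$. For $j=0$ this means $G=U$.*

*Proof.* The set $T\cup G$ is consistent, since otherwise every term of (5) vanishes. We use induction on $j$.

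Let $j=0$. Since $T$ is consistent, so is $T\cup H$ for every $H\subseteq U$. Then (5) equals $(1-1)^{|U\setminus G|}$, which is nonzero only for $G=U$.

Let $j\ge1$. Choose a scenario $F\supseteq T\cup G$ and put $U'=U\cap F$. Grouping the terms of (5) by $R=H\setminus U'$, we get
$$c_{T,U}(G)=\sum_{R\subseteq U\setminus U'}(-1)^{|R|}\,c_{T\cup R,\,U'}(G).$$
So $c_{T\cup R,U'}(G)\ne0$ for some $R$.

We claim that $(T\cup R,U')$ has order at most $j-1$. Suppose that $S\subseteq U'$ and $T\cup R\cup S$ is inconsistent. There is $S_1\subseteq R\cup S$ with $|S_1|\le j$ and $T\cup S_1$ inconsistent. The set $T\cup S$ lies in $F$ and is consistent, so $S_1$ contains an element of $R$. Hence $S'=S_1\cap S$ has at most $j-1$ elements. The set $T\cup R\cup S'$ contains $T\cup S_1$ and is therefore inconsistent. This proves the claim.

By induction, $G$ is the intersection of $U'=U\cap F$ with $j-1$ scenarios. Q.E.D.

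**Proof of Theorem 1.** Apply Lemma 1 with $T=\emptyset$, $U=[n]$ and $j=h$. Only members of $\mathcal G$ have nonzero coefficients in (6), so (2) holds with the coefficients $c_{\emptyset,[n]}(G)$.

Every $G\in\mathcal G$ is consistent. Putting $S=G$ in (2), we see that these coefficients satisfy (1), which determines them uniquely.

Finally, the choices from different pieces are independent, so $P(\sigma\subseteq G)=\prod_i m_i(G)$. Taking expectations in (2) gives (3). Q.E.D.

**Proof of Theorem 2.** (a) We first check that every candidate is consistent. In a candidate formed from $F_0,\dots,F_h$, each element is missing from at most one $F_j$. So any $h$ or fewer of its elements lie in a common $F_j$, and the candidate contains no conflict. Thus each round of Step 2 adds a new scenario.

Suppose that, when Step 2 stops, some consistent set lies in no listed scenario. Take a minimal such set $S$. It is not a candidate, so it has distinct elements $a_0,\dots,a_h$. By minimality, each $S\setminus\{a_j\}$ lies in a listed scenario $F_j$. Then $S$ is contained in the candidate formed from $F_0,\dots,F_h$, and hence in a listed scenario. This is a contradiction, so all scenarios have been listed.

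There are at most $N+1$ rounds, each with at most $(n+1)^h+N^{h+1}$ candidates. Solving (1) takes $O(N^{2h})$ comparisons of sets and additions, and $|c_G|\le2^n$ by (5). The numbers in (3) have a common denominator of length $O(\ell)$. The stated bounds follow.

(b) Under the Exponential Time Hypothesis, one cannot decide whether a graph on a vertex set $V$ has a clique of size $s$ in time $g(s)|V|^{o(s)}$ for any computable $g$ (Chen et al., 2006).

Take a graph with at least one edge, and let $s\ge2$. Let $\Theta=[s]\times V$, and call $\{i\}\times V$ the $i$th *layer*. For each pair $i<j$, form a piece with equal masses on the statements
$$\{(i,u),(j,v)\}\ \cup\ \big(([s]\setminus\{i,j\})\times V\big),$$
where $(u,v)$ runs over the ordered pairs of adjacent vertices.

Let $B_i$ be the event that $E(\sigma)$ meets layer $i$. It occurs if and only if all pieces involving $i$ choose the same vertex for $i$. So an $s$-clique exists if and only if $P(B_1\cap\dots\cap B_s)>0$. By inclusion-exclusion,
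$$P\Big(\bigcap_iB_i\Big)=\sum_{\emptyset\ne I\subseteq[s]}(-1)^{|I|+1}P\Big(\bigcup_{i\in I}B_i\Big).$$
Each probability on the right is the value of $Z$ after we add a piece with mass 1 on $I\times V$.

Every statement used meets each layer in nothing, in one point, or in the whole layer. If a conjunction misses a layer, then at most two of its statements already miss it jointly. So all conflicts have size at most $h=2s$.

Thus fewer than $2^s$ computations of $Z$, on inputs of length $(s|V|)^{O(1)}$, decide the clique problem. An algorithm with running time $g(h)\ell^{o(h)}$ would contradict the cited bound. Q.E.D.

**Independent questions.** Pairs of statements $(A_j^0,A_j^1)$, $j=1,\dots,d$, are called *independent questions* if $A_j^0\cap A_j^1=\emptyset$ for each $j$, and $\bigcap_jA_j^{z_j}\ne\emptyset$ for each $z\in\{0,1\}^d$.

The first claim of the next lemma is due to Levi (1951). The second follows an argument of Holmsen and Lee (2021).

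**Lemma 2.** *If the Radon number $r$ is finite, then every conflict has fewer than $r$ elements, and there are no $2^r$ independent questions. If it is infinite, then there are $d$ independent questions for every $d$.*

*Proof.* Suppose that $E_1,\dots,E_s$ form a conflict and $s\ge r$. For $i\le r$ choose $x_i\in\bigcap_{j\ne i}E_j$. These points are distinct, because $x_i\notin E_i$. For any $I\subseteq[r]$, the points with $i\in I$ lie in $\bigcap_{j\in[s]\setminus I}E_j$, and the others lie in $\bigcap_{j\in I}E_j$. These two statements are disjoint. So every split is separated, contrary to the definition of $r$.

Suppose that there are $2^r$ independent questions. Index them by the sets $I\subseteq[r]$, and choose $x_i\in\bigcap_IA_I^{[i\in I]}$ for $i\le r$. Question $I$ separates the points with $i\in I$ from the others. So the points are distinct and every split is separated, again a contradiction.

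If the Radon number is infinite, there are $2^d$ points all of whose splits are separated. Name them $x_z$, $z\in\{0,1\}^d$. Let $A_j^0,A_j^1$ be disjoint statements containing the points with $z_j=0$ and with $z_j=1$, respectively. Then $x_z\in\bigcap_jA_j^{z_j}$. Q.E.D.

**Proof of Theorem 3.** (a) Let $\mathcal C$ be a family of finite sets, none containing another. A *minor* of $\mathcal C$ is obtained by choosing disjoint sets $D,T$ and taking the minimal sets among
$$\{C\setminus T:\ C\in\mathcal C,\ C\cap D=\emptyset\}.$$
Yolov (2016, Theorem 1.5) proved the following. If the largest set of $\mathcal C$ has size $\rho\ge2$, and no minor consists of $d+1$ disjoint pairs, then the number of minimal sets meeting all members of $\mathcal C$ is at most
$$\sum_{j=0}^{d(2\rho-3)2^{\rho-2}}\binom{|\mathcal C|}{j}\binom{\rho}{2}^{j}.\tag{7}$$

Let $\mathcal C$ be the family of conflicts. The sets counted by (7) are the complements of the scenarios. If no conflict has more than one element, then $N=1$. Otherwise $2\le\rho<r$ by Lemma 2, and $|\mathcal C|\le(n+1)^r$.

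Suppose that the minor given by $D,T$ consists of disjoint pairs $\{u_j,v_j\}$. For a set $S$ of elements of these pairs, $T\cup S$ is consistent if and only if $S$ contains no whole pair. So the pairs of statements $\big(E(T\cup\{u_j\}),E(T\cup\{v_j\})\big)$ are independent questions. By Lemma 2, there are fewer than $2^r$ of them.

Hence (7) applies with $d=2^r-1$ and gives $N\le n^{2^{O(r)}}$. Now apply Theorem 2(a) with $h=r$, both to the knowledge base and to its extension by a piece with mass 1 on $Q$.

(b) We reduce from the NP-complete problem of deciding whether a graph with $\nu$ vertices has an independent set of size $a$, where $1\le a\le\nu$.

By Lemma 2, there are independent questions consisting of one pair $(A_e^0,A_e^1)$ for each edge $e$ and one further pair $(B^0,B^1)$. Assign $A_e^0$ to one end of $e$ and $A_e^1$ to the other. For a vertex $v$, let $D_v$ be the conjunction of $B^1$ and all the answers assigned to $v$. A set of statements $D_v$ is consistent if and only if its vertices are independent.

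The engine can be simulated without knowing these statements. A conjunction of answers is inconsistent if and only if it contains both answers to some question. A consistent conjunction implies an answer only if it contains that answer, since otherwise it is consistent with the opposite one.

Choose an integer $\mu=\nu+O(1)$ with $2^{\nu-\mu+1}<1/2-\epsilon$, and put $M=(2a-1)\mu$. For each $v$, take $2\mu$ pieces supporting $D_v$. Take also $M$ pieces supporting $B^0$. Each piece gives mass $1/2$ to its statement and $1/2$ to $\Theta$. The query is $Q=B^1$.

All selections are equally likely, and the consistent ones are of three kinds:

- Those that use some $D_v$ imply $Q$. Their number is $W=\sum_J(2^{2\mu}-1)^{|J|}$, where $J$ runs over the nonempty independent sets.
- Those that use $B^0$ contradict $Q$. There are $2^M-1$ of them.
- One selection uses only $\Theta$. It neither implies nor contradicts $Q$.

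Therefore
$$bel(Q)=\frac{W}{W+2^M},\qquad pl(Q)=\frac{W+1}{W+2^M}.$$

If an independent set of size $a$ exists, then $W\ge2^{a(2\mu-1)}\ge2^{M+\mu-\nu}$. Both values are then at least $1-2^{\nu-\mu}>1/2+\epsilon$.

If none exists, then $W\le2^\nu2^{2\mu(a-1)}=2^{M+\nu-\mu}$. Both values are then at most $2^{\nu-\mu+1}<1/2-\epsilon$.

So comparing the algorithm's output with $1/2$ solves the problem with error probability at most $p_0<1/2$. This gives $NP\subseteq BPP$, which implies $RP=NP$ (Ko, 1982). Q.E.D.

**Proof of Theorem 4.** (a) If there are $d$ independent questions, no term can be dropped from $A_1^0\cap\dots\cap A_d^0$. So $d$ is at most the breadth $b$, and the Radon number is finite by Lemma 2.

The algorithm is the usual one. Combine the pieces one at a time without normalizing, and use the engine to merge equal conjunctions. At most $(n+1)^b$ distinct conjunctions can occur. At the end, test each for consistency and for implying $Q$, and divide by $Z$.

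(b) Compute the coefficients of Theorem 1. As shown in the proof of Theorem 3(a), this takes polynomial time. If $\sigma$ is a selection from the first $j$ pieces, then by (2) the probability that its random completion is consistent equals
$$Z(\sigma)=\sum_{G\in\mathcal G,\ G\supseteq\sigma}c_G\prod_{i>j}m_i(G).$$
Starting from $\sigma=\emptyset$, add an element $a\in P_{j+1}$ with probability $m(a)Z(\sigma\cup\{a\})/Z(\sigma)$, and repeat. The product telescopes, so a full selection is produced with probability $w(\sigma)\varphi(\sigma)/Z$. It therefore implies $Q$ with probability $bel(Q)$.

Draw $\lceil\ln(4/p_0)/(2\epsilon^2)\rceil$ independent selections, and output the fraction that imply $Q$. By Hoeffding's inequality, the error exceeds $\epsilon$ with probability at most $p_0/2$. Implementing each random choice with polynomially many fair bits adds at most $p_0/2$ to this probability.

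(c) We adapt the adversary argument of Kreinovich et al. (1994) so that all statements stay in $\mathcal L$. The counting is as for monotone functions in (Hinrichs et al., 2011).

Let $\Omega$ be the set of all subsets of $[k]$. Since the breadth is infinite, there are statements $D_z$, $z\in\Omega\cup\{*\}$, none of which can be dropped from their conjunction. So there are points $x_z$ such that $x_z\in D_y$ if and only if $y\ne z$. For $\mathcal U\subseteq\Omega$ put
$$D(\mathcal U)=\bigcap_{z\in\Omega\setminus\mathcal U}D_z\in\mathcal L.$$
This statement contains $x_*$, so it is consistent. For $z\in\Omega$, it contains $x_z$ if and only if $z\in\mathcal U$. Hence $D(\mathcal U)\subseteq D(\mathcal U')$ if and only if $\mathcal U\subseteq\mathcal U'$. Also $D(\mathcal U)\cap D(\mathcal U')=D(\mathcal U\cap\mathcal U')$.

Let piece $i$ give mass $1/2$ to $A_i=D(\{z:i\in z\})$ and $1/2$ to $\Theta$. Let $Q=D(\mathcal U)$, where $\mathcal U$ is closed under taking supersets and contains all sets of size $k-1$. Write $A_S=\bigcap_{i\in S}A_i$ for $S\subseteq[k]$.

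The statement $A_S$ implies $Q$ if and only if $S\in\mathcal U$. Thus $bel(Q)=|\mathcal U|/2^k$. For $j\notin S$, neither $A_S$ nor $A_S\cap Q$ implies $A_j$, as the point $x_{[k]\setminus\{j\}}$ shows. So each call reveals, at most, whether one set $S$ belongs to $\mathcal U$.

Run the algorithm with $\mathcal U=\{z:|z|>k/2\}$, and suppose that it makes $q$ calls. Define two other families:

- $\mathcal U_0$ consists of the supersets of the sets found to be in $\mathcal U$, together with all sets of size at least $k-1$;
- $\mathcal U_1$ consists of all sets except the subsets of those found not to be in $\mathcal U$.

Both families are admissible and give the same answers as $\mathcal U$, so the algorithm has the same output for both.

A set of size above $k/2$ has at most $2^{k/2}$ supersets, and a set of size below $k/2$ has at most $2^{k/2}$ subsets. The belief is therefore at most $(q+k)2^{-k/2}$ for $\mathcal U_0$, and at least $1-q2^{-k/2}$ for $\mathcal U_1$. These two beliefs differ by at most $2\epsilon$. Hence $2q+k\ge(1-2\epsilon)2^{k/2}$. Q.E.D.

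**Proof of Theorem 5.** Root the tree. For a node $t$ and a set $Y$ of pieces outside $X_t$, define
$$g_{t,Y}(S)=\sum_\sigma w(\sigma)\varphi(\sigma\cup S)\qquad(S\subseteq X_t),$$
where $\sigma$ runs over the selections from $Y$.

We store such functions by their nonzero coefficients in the basis $[S\subseteq G]$. Apply Lemma 1 to each pair $(\sigma,X_t)$. It shows that only intersections of $h$ sets of the form $F\cap X_t$ can occur, so $g_{t,Y}$ has at most $\tau^h$ terms. Its coefficients are at most $2^n$ in absolute value and have a common denominator of length $O(\ell)$.

Working from the leaves, we compute $g_{t,Y_t}$, where $Y_t$ consists of the pieces that occur below $t$ but not in $X_t$. We start with $g_{t,\emptyset}$. Every maximal consistent subset of $X_t$ has the form $F\cap X_t$, so Theorem 2(a) finds this function in time $(n\tau)^{O(h)}$.

Now take the children $u$ of $t$ in turn. Let $Y'$ consist of the pieces that occur in the subtree of $u$ but not in $X_t$. By connectedness, $Y'$ consists of $Y_u$ and the pieces in $X_u\setminus X_t$, and these pieces occur nowhere outside that subtree. In $g_{u,Y_u}$, replace each term $\alpha\,[S\subseteq G]$ by
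$$\alpha\prod_{P_i\subseteq X_u\setminus X_t}m_i(G)\cdot\big[S\subseteq(G\cap X_t)\cup(X_t\setminus X_u)\big].$$
The result is the function
$$e(S)=\sum_{\sigma'}w(\sigma')\,\varphi\big(\sigma'\cup(S\cap X_u)\big)\qquad(S\subseteq X_t),$$
where $\sigma'$ runs over the selections from $Y'$.

Let $Y$ consist of the pieces absorbed from the earlier children, and let $\sigma$ be a selection from $Y$. A conflict in $\sigma\cup\sigma'\cup S$ that avoids $\sigma'$ lies in $\sigma\cup S$. One that meets $\sigma'$ lies in a set $X_v$ with $v$ in the subtree of $u$. By connectedness, it then lies in $\sigma'\cup(S\cap X_u)$. Therefore
$$\varphi(\sigma\cup\sigma'\cup S)=\varphi(\sigma\cup S)\,\varphi\big(\sigma'\cup(S\cap X_u)\big),$$
and so $g_{t,Y\cup Y'}=g_{t,Y}\cdot e$.

Multiplying out by (4) produces at most $\tau^{2h}$ terms. Since the expansion is unique, at most $\tau^h$ remain after like terms are collected. There is one such multiplication for each edge of the tree.

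At the root $t$, we obtain $Z$ by replacing each $[S\subseteq G]$ in $g_{t,Y_t}$ with $\prod_{P_i\subseteq X_t}m_i(G)$. Q.E.D.

## REFERENCES

Barmak J. A. (2013) *Star clusters in independence complexes of graphs.* Advances in Mathematics 241, pp. 33–57.

Barnett J. A. (1981) *Computational methods for a mathematical theory of evidence.* Proceedings of IJCAI-81, pp. 868–875.

Chaveroche M., F. Davoine and V. Cherfaoui (2021) *Focal points and their implications for Möbius transforms and Dempster-Shafer theory.* Information Sciences 555, pp. 215–235.

Chen J., X. Huang, I. A. Kanj and G. Xia (2006) *Strong computational lower bounds via parameterized complexity.* Journal of Computer and System Sciences 72, pp. 1346–1367.

Crapo H. H. (1966) *The Möbius function of a lattice.* Journal of Combinatorial Theory 1, pp. 126–131.

Ehrenfeucht A. and D. Haussler (1989) *Learning decision trees from random examples.* Information and Computation 82, pp. 231–246.

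Eiter T. and G. Gottlob (1995) *Identifying the minimal transversals of a hypergraph and related problems.* SIAM Journal on Computing 24, pp. 1278–1304.

Goaoc X., J. Matoušek, P. Paták, Z. Safernová and M. Tancer (2015) *Simplifying inclusion-exclusion formulas.* Combinatorics, Probability and Computing 24, pp. 438–456.

Hinrichs A., E. Novak and H. Woźniakowski (2011) *The curse of dimensionality for the class of monotone functions and for the class of convex functions.* Journal of Approximation Theory 163, pp. 955–965.

Holmsen A. F. and D. Lee (2021) *Radon numbers and the fractional Helly theorem.* Israel Journal of Mathematics 241, pp. 433–447.

Karp R. M., M. Luby and N. Madras (1989) *Monte-Carlo approximation algorithms for enumeration problems.* Journal of Algorithms 10, pp. 429–448.

Kennes R. and P. Smets (1990) *Computational aspects of the Möbius transform.* Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence, pp. 344–351.

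Ko K.-I. (1982) *Some observations on the probabilistic algorithms and NP-hard problems.* Information Processing Letters 14, pp. 39–43.

Kreinovich V., A. Bernat, W. Borrett, Y. Mariscal and E. Villa (1994) *Monte-Carlo methods make Dempster-Shafer formalism feasible.* In R. R. Yager, J. Kacprzyk and M. Fedrizzi (Eds.), *Advances in the Dempster-Shafer Theory of Evidence*, Wiley, N.Y., pp. 175–191.

Levi F. W. (1951) *On Helly's theorem and the axioms of convexity.* Journal of the Indian Mathematical Society 15, pp. 65–76.

Moral S. and N. Wilson (1994) *Markov chain Monte-Carlo algorithms for the calculation of Dempster-Shafer belief.* Proceedings of AAAI-94, pp. 269–274.

Onn S. (1991) *On the geometry and computational complexity of Radon partitions in the integer lattice.* SIAM Journal on Discrete Mathematics 4, pp. 436–447.

Orponen P. (1990) *Dempster's rule of combination is #P-complete.* Artificial Intelligence 44, pp. 245–253.

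Shafer G. (1976) *A mathematical theory of evidence.* Princeton University Press, Princeton.

Shafer G. and R. Logan (1987) *Implementing Dempster's rule for hierarchical evidence.* Artificial Intelligence 33, pp. 271–298.

Shenoy P. P. and G. Shafer (1986) *Propagating belief functions with local computations.* IEEE Expert 1, pp. 43–52.

Wilson N. (1991) *A Monte-Carlo algorithm for Dempster-Shafer belief.* Proceedings of the Seventh Conference on Uncertainty in Artificial Intelligence; arXiv:1303.5757.

Yolov N. (2016) *Blocker size via matching minors.* arXiv:1606.06263.
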